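# Allocating multiple defensive resources in a nonzero-sum game setting: exact equilibria with two and with three attacker types

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender divides several substitutable resources among sites, facing an attacker whose type she does not know. The players may value the sites differently, and payoffs are additive over the attacked sites. In the zero-sum case, Nash equilibria of this game are obtained by linear programming. We determine the number of types at which the nonzero-sum case becomes hard. With at most two types, an exact equilibrium can be computed in polynomial time, for any number of resources and of simultaneous attacks. With three types and an unrestricted number of resources, the problem is PPAD-complete. It is also PPAD-complete with three resources and an unrestricted number of types. Both hardness results concern exact equilibria, and both hold for games that are zero-sum at all but two sites, where the valuations differ by an arbitrarily small fixed percentage. The algorithm and the two completeness results carry over to Bayesian security games in which each guard protects one site from its own list.

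**Keywords** Multiple resource allocation · Security games · Nash equilibria · Monotonicity · PPAD

## 1 Introduction

The allocation of defensive resources against a strategic opponent is a long-standing subject of Operations Research. Its models are useful largely because their equilibria can be computed. Finding a Nash equilibrium of a general two-person game is PPAD-complete (Daskalakis et al. 2009; Chen et al. 2009), and is therefore not expected to be possible in polynomial time. Defensive allocation games have much more structure: the sites contribute separately to the payoffs, and protecting an attacked site helps the defender and hurts the attacker. The current paper asks how far this structure keeps equilibria computable.

Our starting point is the model of Golany et al. (2012), in which the effectiveness of each resource varies from site to site. They reduce the zero-sum game to a pair of linear programs (LPs) and establish a weak monotonicity of the allocations. A specialized algorithm for two resources appears in Golany et al. (2017). The earlier paper proposes two extensions that we study jointly: attackers with several teams that can strike several sites, and players who evaluate outcomes differently.

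Previous work on such extensions has produced algorithms and structural results. For one attacker who strikes one site, a rescaling turns the game into a zero-sum game (Korzhyk et al. 2011b), and an equilibrium can be found efficiently whenever a best response of the defender can (Xu 2016). Wang and Shroff (2017) study related oracle reductions for one attacker who strikes several sites. When the defensive resources are identical, Korzhyk et al. (2011a) give a polynomial algorithm for such an attacker and show that equilibria are interchangeable; see also Clanin and Bhattacharya (2022). For identical resources and many attacker types, Li et al. (2016) give an algorithm without a polynomial bound, and Conitzer (2026) poses polynomial solvability as an open problem. Xu (2016) names the Bayesian setting as a direction for complexity research. We know of no earlier classification for heterogeneous resources and several types.

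We show that the boundary for exact equilibria lies between two and three types. Two types can be handled in polynomial time, even though their equilibria need not be interchangeable (Theorem 1). With three types and an unrestricted number of resources, the problem is PPAD-complete (Theorem 2(a)). The same construction gives PPAD-completeness for three resources and an unrestricted number of types (Theorem 2(b)). In particular, the problem posed by Conitzer becomes PPAD-complete if its single pool of guards is replaced by three guards with separate districts. In all these games, best responses are easy to compute.

Several earlier ideas enter the proofs. The algorithm combines the rescaling mentioned above, a submodularity argument in the manner of Topkis (1978), and bisection over convex programs, as used for rank-one games by Adsul et al. (2011). The closest precedent for the hardness proof is Mehta (2018), who encodes a planar fixed point problem in a parametric LP to prove hardness of bimatrix games of rank three. (Hardness at rank two has also been reported; see Anagnostides et al. 2026.) Such reductions use general payoff matrices, whereas the sites of our game interact only through budgets. We also use geometrically decreasing gate weights, as in Goldschlager et al. (1982), the correspondence between supply constraints and selection problems (Rhys 1970), and shifted sample points, as in Daskalakis et al. (2009). Our additional device is to let three almost identical copies of a circuit compete, so that a copy can be active in equilibrium only if its own color is present.

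The next section defines the game, and Section 3 characterizes its equilibria. Section 4 proves a monotonicity property and derives the algorithm. Section 5 encodes a fixed point problem by three polynomials, which Section 6 realizes as allocation games.

## 2 The model

For $z\in\mathbb R$, let $z_+\equiv\max\{z,0\}$. All data are rational and written in binary.

There are sites $N=\{1,\dots,n\}$ and resources $M=\{1,\dots,m\}$. The available amount of resource $j$ is $C_j\ge0$, and its effectiveness at site $i$ is $a_{ij}\ge0$. We say that $j$ *serves* $i$ if $a_{ij}>0$. The defender X selects an element of

$$\mathcal X\equiv\Big\{x\in\mathbb R^{n\times m}\ \Big|\ x\ge0,\ \sum_{i}x_{ij}\le C_j\text{ for all }j\in M\Big\}.$$

With $b_i>0$ the damage to site $i$ if it is attacked while unprotected, the *protection* and the *exposure* of the site are

$$y_i(x)\equiv\sum_j a_{ij}x_{ij},\qquad v_i(x)\equiv\big(b_i-y_i(x)\big)_+ .$$

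The attacker is of type $t\in K=\{1,\dots,k\}$ with probability $\pi_t>0$. Type $t$ has a nonempty set of *targets* $N_t\subseteq N$ and may attack up to $W_t$ of them, where $W_t$ is a positive integer. It selects attack probabilities $w_{ti}\in[0,1]$, $i\in N_t$, with $\sum_iw_{ti}\le W_t$. It values a unit of damage at site $i$ at $\alpha_{ti}>0$, and incurs an expense $e_{ti}$, of either sign, by attacking that site. The defender values the same unit at $\beta_i>0$. The utilities are

$$u_t(x,w)=\sum_{i\in N_t}w_{ti}\big(\alpha_{ti}v_i(x)-e_{ti}\big),\qquad u_X(x,w)=-\sum_{i\in N}\Lambda_i(w)v_i(x),$$

where

$$\Lambda_i(w)\equiv\beta_i\sum_{t:\,i\in N_t}\pi_tw_{ti}.$$

Moves are simultaneous. A pair $(x,w)$ is a *Nash equilibrium* if the defender and every type play best responses. The types can equally be read as independent attack teams.

The game is *zero-sum at site $i$* if $\alpha_{ti}=\beta_i$ and $e_{ti}=0$ for every type that targets $i$. The model of Golany et al. (2012) has $k=W_1=1$, $N_1=N$, $\alpha=\beta=1$ and $e=0$.

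## 3 Characterization of Nash equilibria (through complementarity)

Write $p\perp q$ for the condition that $p\ge0$, $q\ge0$ and $pq=0$. Consider the following system in the variables $(x,v,\lambda,\xi,w,\mu,\theta)$, imposed for all relevant indices:

$$
\begin{aligned}
x_{ij}&\perp \xi_j-a_{ij}\lambda_i, &&\text{(1a)}\\
\xi_j&\perp C_j-\textstyle\sum_i x_{ij}, &&\text{(1b)}\\
\lambda_i&\perp v_i+y_i(x)-b_i, &&\text{(1c)}\\
v_i&\perp \Lambda_i(w)-\lambda_i, &&\text{(1d)}\\
w_{ti}&\perp \theta_t+\mu_{ti}-\alpha_{ti}v_i+e_{ti}, &&\text{(1e)}\\
\mu_{ti}&\perp 1-w_{ti}, &&\text{(1f)}\\
\theta_t&\perp W_t-\textstyle\sum_i w_{ti}. &&\text{(1g)}
\end{aligned}
$$

A *$\zeta$-solution* is a point at which, in every pair, both expressions are at least $-\zeta$ and one of them is at most $\zeta$. The following proposition collects standard consequences of LP theory. Its proof is in Appendix A.

**Proposition 1**

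(a) *Every solution of (1) gives a Nash equilibrium $(x,w)$.*

(b) *Every Nash equilibrium extends to a solution of (1) with $v=v(x)$. For a rational equilibrium, the extension can be computed in polynomial time. If all $W_t=1$, one can take $\mu=0$.*

(c) *One can compute in polynomial time a number $\zeta\in(0,1)$ such that any rational $\zeta$-solution can be converted in polynomial time into a solution of (1).*

The next example shows that, already with two types, the equilibria are not the solution set of a pair of LPs.

**Example 1** There are four sites with $b_i=1$. Resource 1 serves sites 1 and 2, and resource 2 serves sites 3 and 4, with unit amounts and unit effectiveness. Two equally likely types have $N_1=\{1,3\}$, $N_2=\{2,4\}$ and $W_1=W_2=1$. Listed by site,

$$\alpha=(1,3,3,1),\qquad e=(-1,0,0,-1),\qquad\beta=(2,1,1,2).$$

In one equilibrium, sites 1 and 3 are fully protected, sites 1 and 2 are attacked, and $(u_1,u_2)=(1,3)$. In another, sites 2 and 4 are fully protected, sites 3 and 4 are attacked, and $(u_1,u_2)=(3,1)$. The attacks of one are not best responses to the defense of the other. The midpoint is not an equilibrium either, because the defender would move all of resource 1 to site 1.

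## 4 Monotonicity and computation with two types

We replace the attack budgets by prices $\theta\in\mathbb R^k$ and smooth the attackers' responses. Fix $\gamma\in(0,1)$. A pair $(x,w)$ is *$\theta$-stable* if $x$ is a best response to $w$ and

$$w_{ti}=\min\Big\{1,\ \frac{(\alpha_{ti}v_i(x)-e_{ti}-\theta_t)_+}{\gamma}\Big\}\qquad(t\in K,\ i\in N_t).\tag{2}$$

Here $w$ may violate the budgets $W_t$. Put

$$\rho_{ti}\equiv\frac{\pi_t\beta_i}{\alpha_{ti}},\qquad L\equiv\frac{nk\max\rho_{ti}}{\gamma\min\rho_{ti}}\ge1 .$$

The next lemma is proved in Appendix B.

**Lemma 1** *For every $\theta$ there is a $\theta$-stable pair. For rational $\theta$ and $\gamma$, one can be computed in polynomial time. Its component $w=w(\theta)$ is unique, and $\|w(\theta)-w(\theta')\|_1\le L\|\theta-\theta'\|_\infty$.*

Lowering one type's price can lead the defender to rearrange all her resources, and the other types then react. Nevertheless, that type does not retreat from any site.

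**Proposition 2** *For every $t\in K$ and $i\in N_t$, $w_{ti}(\theta)$ is nonincreasing in $\theta_t$.*

*Proof* Let $\theta'$ be obtained from $\theta$ by lowering coordinate $t$. Take stable pairs for both, marking the second by primes. Let $\lambda,\lambda'$ be multipliers of the defender's best responses, satisfying (1a)–(1d). Then $\lambda_i\le\Lambda_i$, with equality if $y_i<b_i$, and $\lambda_i=0$ if $y_i>b_i$. Moreover, $x$ maximizes $\lambda\cdot y(x)$ over $\mathcal X$, with value

$$H(\lambda)=\sum_jC_j\max_i a_{ij}\lambda_i .$$

With $\vee$ and $\wedge$ the coordinatewise maximum and minimum, a term-by-term comparison gives $H(\lambda\vee\lambda')+H(\lambda\wedge\lambda')\le H(\lambda)+H(\lambda')$. Hence $(\lambda\vee\lambda')\cdot y'+(\lambda\wedge\lambda')\cdot y\le\lambda\cdot y+\lambda'\cdot y'$, that is,

$$\sum_i(\lambda_i-\lambda_i')_+\,(y_i'-y_i)\le0.\tag{3}$$

If $\Lambda_i'<\Lambda_i$, then (2) and $\theta'\le\theta$ imply $v_i'<v_i$. So $y_i<b_i$, $y_i'>y_i$ and $\lambda_i=\Lambda_i>\lambda_i'$, and the $i$th term of (3) is positive. If $\Lambda_i'\ge\Lambda_i$ and $\lambda_i>\lambda_i'$, then $\lambda_i'<\Lambda_i'$ and $\lambda_i>0$. So $y_i'\ge b_i\ge y_i$, and the term is nonnegative. All other terms vanish. Thus (3) forces $\Lambda'\ge\Lambda$.

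Now suppose that $w_{ti}'<w_{ti}$. By (2), $v_i'<v_i$, so no other type attacks $i$ with a higher probability than before. Then $\Lambda_i'<\Lambda_i$, a contradiction. □

Let $E_t(\theta)\equiv\sum_iw_{ti}(\theta)-W_t$ and $\Theta\equiv1+\max_{t,i}(\alpha_{ti}b_i-e_{ti})_+$. Note that $E_t(\theta)=-W_t$ whenever $\theta_t\ge\Theta-1$. With $\zeta$ from Proposition 1(c), fix $\gamma\equiv\zeta/(\Theta+3)$. To compute an equilibrium, it suffices to find a rational $\theta\in[0,\Theta]^k$ with

$$E_t(\theta)\le\zeta\quad\text{and}\quad\min\{\theta_t,-E_t(\theta)\}\le\zeta\qquad(t\in K).\tag{4}$$

Indeed, take a $\theta$-stable pair, $v=v(x)$, the defender's multipliers, and $\mu_{ti}=(\alpha_{ti}v_i-e_{ti}-\theta_t)_+$. Then (1a)–(1e) hold exactly, (1f) holds within $\gamma$, and (1g) holds within $\zeta$. So Proposition 1(c) applies.

**Theorem 1** *If $k\le2$, an exact Nash equilibrium can be computed in polynomial time, for arbitrary $n$, $m$ and attack budgets $W_t$.*

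*Proof* Let $k=2$. By Proposition 2, $E_1(\theta_1,\theta_2)-\gamma\theta_1$ decreases in $\theta_1$ at rate at least $\gamma$. Let $\psi(\theta_2)$ be the least $\theta_1\in[0,\Theta]$ at which this function is nonpositive. By Lemma 1, $\psi$ is Lipschitz with constant $L/\gamma$. At $(\psi(\theta_2),\theta_2)$ we have $E_1\le\gamma\Theta$, and either $\psi(\theta_2)=0$ or $E_1\ge0$. Bisection finds $\hat\psi(\theta_2)\in[0,\Theta]$ within $\gamma/L$ of $\psi(\theta_2)$. Consequently, $(\hat\psi(\theta_2),\theta_2)$ satisfies (4) for $t=1$.

The function $h(\theta_2)\equiv E_2(\psi(\theta_2),\theta_2)$ is Lipschitz with constant $L^2/\gamma$. It differs by at most $\gamma$ from the computable function $\hat h(\theta_2)\equiv E_2(\hat\psi(\theta_2),\theta_2)$. If $\hat h(0)\le0$, take $\theta_2=0$. Otherwise, since $\hat h(\Theta)<0$, bisection finds $\theta_2<\theta_2'\le\theta_2+\gamma^2/L^2$ with $\hat h(\theta_2)>0\ge\hat h(\theta_2')$. Then $0<\hat h(\theta_2)\le3\gamma$. In either case, (4) also holds for $t=2$.

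Each bisection takes $O(\log(\Theta L/\gamma))$ steps, at points of polynomial bit length. For $k=1$, the inner bisection alone suffices. □

**Proposition 3** *For arbitrary $k$, computing an exact Nash equilibrium is in PPAD.*

*Proof* Let $T(\theta)$ be the projection of $\theta+E(\theta)$ onto $[0,\Theta]^k$. This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\theta$ with $\|T(\theta)-\theta\|_\infty\le\zeta$, with $\zeta$ given in binary, is in PPAD (Etessami and Yannakakis 2010). Such a point satisfies (4), because $E_t(\theta)>0$ is possible only when $\theta_t<\Theta-1$. □

## 5 Encoding a discrete fixed point problem

Let $P=2^D\ge2$. Suppose that a Boolean circuit assigns a color $\chi(p)\in\{1,2,3\}$ to each point of the grid $\{0,\dots,P-1\}^2$, subject to the following boundary rule:

- points with $p_1=P-1$ have color 1;
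- the other points with $p_2=P-1$ have color 2;
- all remaining boundary points have color 3.

Finding three differently colored points at pairwise $\ell_\infty$-distance at most 1 is PPAD-complete (Chen and Deng 2009; Chen et al. 2009). We have reflected and relabeled the usual boundary rule.

For $s\in\mathbb R^3$ with $s\ge0$, define three *samples* $p^0,p^1,p^2$ by

$$p^l_t\equiv\min\{P-1,\lfloor Ps_t+l/3\rfloor\}\qquad(t=1,2).$$

Let $\chi[s]$ be the set of their colors, and let $\Delta(s)\equiv3-s_1-s_2-s_3$. The samples are at pairwise distance at most 1, so it suffices to find $s$ with $\chi[s]=\{1,2,3\}$. The boundary rule gives

$$\Delta(s)\le0\ \text{ and }\ c\in\chi[s]\quad\Longrightarrow\quad s_c>0.\tag{5}$$

Indeed, if $s_c=0$ with $c\in\{1,2\}$, all samples have $c$th coordinate 0. If $s_3=0$, then $s_1$ or $s_2$ is at least $3/2$, and all samples have a coordinate equal to $P-1$.

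A *network* consists of gates $g=1,\dots,G$ with *scores*

$$f_g(s,z)=\ell_g(s)+\sum_{1\le h<g}q_{gh}z_h ,$$

where $\ell_g$ is affine, $q_{gh}\ge0$, and all coefficients are integers. A 0–1 vector $z$ is *consistent at $s$* if, for every gate, $z_g=1$ implies $f_g(s,z)>-1$ and $z_g=0$ implies $f_g(s,z)<1$. The next lemma is proved in Appendix C.

**Lemma 2** *One can construct in polynomial time a network with output gates $o_1,o_2,o_3$ such that, for every $s\ge0$ and every $z$ consistent at $s$,*

$$\emptyset\ne\{c\mid z_{o_c}=1\}\subseteq\chi[s].$$

Fix a rational $\varepsilon\in(0,1/10]$. Let $R$ be one plus four times the sum of the absolute values of all coefficients in all scores. Thus $|f_g(s,z)|\le R-1$ for $s\in[0,4]^3$. Put $\delta\equiv\varepsilon/(140R^2)$. Add a variable $z_0$, called the *root*. For $z\in\{0,1\}^{G+1}$, a scalar $\kappa$ and each color $c$, define

$$F_g\equiv\ell_g(s)+R\Delta(s)-R+\kappa\Big(Rz_0+\sum_{1\le h<g}q_{gh}z_h\Big),$$

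$$\Phi_c(s,\kappa,z)\equiv z_0\Delta(s)+\sum_{g=1}^G\delta^gz_gF_g+\delta^{G+1}z_{o_c}.\tag{6}$$

The three polynomials differ only in their last term. Expanding, we obtain

$$\Phi_c(s,\kappa,z)=\sum_{g=0}^Gz_g\Big(A_{cg}-\sum_{t=1}^3\sigma_{gt}s_t\Big)+\kappa\sum_{0\le h<g\le G}Q_{gh}z_gz_h,\tag{7}$$

where $A_{c0}=3$ and $\sigma_{0t}=1$. By the choice of $R$, we have $A_{cg}>0$, $\sigma_{gt}>0$ and $Q_{gh}\ge0$. The coefficients arising from $\delta^gz_gF_g$ sum to at most $7R\delta^g$. Hence, for each $c$,

$$\sum_{g\ge1}\Big(A_{cg}+\sum_t\sigma_{gt}\Big)+\sum_{h<g}Q_{gh}\le14R\delta\le\varepsilon/10.\tag{8}$$

Call $(s,\kappa)\in[0,4]^3\times[1-4\delta,1]$ *feasible* if $\Phi_c(s,\kappa,z)\le0$ for all $c$ and $z$. The next lemma is proved in Appendix D.

**Lemma 3**

(a) *If $s\ge0$, $\max_ts_t\ge4$, $\kappa\le1$ and $z\ne0$, then $\Phi_c(s,\kappa,z)<0$ for all $c$.*

(b) *If $(s,\kappa)$ is feasible, then $\Delta(s)\le0$. If, in addition, $\Phi_c(s,\kappa,z)=0$ and $z\ne0$, then $z_0=1$ and $c\in\chi[s]$.*

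In our games, three budget constraints will force each of the polynomials to vanish at some $z\ne0$. To express this, let

$$r^1=(1-2\varepsilon,\ 1+\varepsilon,\ 1),\qquad r^2=(1+\varepsilon,\ 1-2\varepsilon,\ 1),\qquad r^3=r=(1+\varepsilon,\ 1+\varepsilon,\ 1).$$

**Lemma 4** *Let $(s,\kappa)$ be feasible. Suppose that numbers $B_1,B_2,B_3\ge0$ with sum $B>0$, and numbers $U_1,U_2,U_3$, satisfy:*

(i) *if $B_c>0$, then $\Phi_c(s,\kappa,z)=0$ for some $z\ne0$;*

(ii) *$U_t\le1$, with equality if $s_t>0$;*

(iii) *$0\le U_t-\sum_cr^c_tB_c\le\varepsilon B/5$ for each $t$.*

*Then $\chi[s]=\{1,2,3\}$.*

*Proof* If $B_c>0$, then $c\in\chi[s]$ by Lemma 3(b). So $s_c>0$ by (5), and $U_c=1$. For $c=1,2$, condition (iii) gives

$$\big|U_c-U_3-\varepsilon(B-3B_c)\big|\le\varepsilon B/5 .$$

If $B_c\ge B/2$ for such a $c$, we obtain $1=U_c<U_3$, contrary to (ii). Hence $B_3>0$ and $U_3=1$. If $B_c=0$ for $c=1$ or $c=2$, we obtain $U_c>U_3=1$, again contrary to (ii). So all three $B_c$ are positive. □

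## 6 Hardness with three types or three resources

**Theorem 2** *Fix a rational $\varepsilon\in(0,1/10]$. Computing an exact Nash equilibrium is PPAD-complete in each of the following classes.*

(a) *There are three types and an unrestricted number of resources. Each site is a target of one type and is served by at most two resources.*

(b) *There are three resources and an unrestricted number of types. Each site is served by one resource, and each type has at most six targets.*

*In both classes one may further require that $a_{ij}\in\{0,1\}$, $C_j=W_t=1$ and $e=0$, and that the game be zero-sum at all but two sites, where $|\beta_i/\alpha_{ti}-1|\le4\varepsilon$.*

*Proof* Membership follows from Proposition 3. For hardness, we construct in polynomial time a game with one *copy* for each color $c$. From any equilibrium we then compute a point $s$ to which Lemma 4 applies. Throughout, $a_{ij}=1$ if $j$ serves $i$, $C_j=W_t=1$ and $e=0$.

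**(a): The game.** There are three equally likely types. Copy $c$ has resources $(c,g)$, $g=0,\dots,G$, and the sites listed in Table 1. Each site $i$ has an affine *requirement* $d_i(s)$.

**Table 1** The sites of copy $c$

| Site | Served by | Target of type | Requirement $d_i(s)$ |
|---|---|---|---|
| $(c,g,t)$, for $0\le g\le G$, $t=1,2,3$ | $(c,g)$ | $t$ | $\frac13+\frac1{12}\big(\frac13A_{cg}-\sigma_{gt}s_t\big)$ |
| $[c,g,h]$, for $Q_{gh}>0$ | $(c,g)$ and $(c,h)$ | $1$ | $\frac1{12}Q_{gh}(1-\delta s_1)$ |

For a target $i$ of type $t$, define $b_i>0$ and $\eta_i>0$ by $d_i(s)=b_i-\eta_is_t$, and put $\alpha_{ti}=1/(r_t\eta_i)$. At a root site $i=(c,0,t)$, where $d_i(s)=(5-s_t)/12$, put $\beta_i=12/r^c_t$. Elsewhere put $\beta_i=\alpha_{ti}$. The valuations differ only at $(1,0,1)$ and $(2,0,2)$, where $\beta_i/\alpha_{ti}=(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$.

By (8), all requirements are positive on $[0,4]^3$. Identify $z$ with a set of $|z|$ resources of copy $c$, and let $S_c(z)$ be the set of sites served only by these resources. By (7),

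$$\sum_{i\in S_c(z)}d_i(s)=|z|+\tfrac1{12}\Phi_c(s,1-\delta s_1,z).\tag{9}$$

**(a): Equilibrium conditions.** Extend an equilibrium to a solution of (1) with $v=v(x)$ and $\mu=0$. Put

$$s_t\equiv r_t\theta_t,\qquad\kappa\equiv1-\delta s_1,\qquad U_t\equiv3\sum_{i\in N_t}\lambda_i/\beta_i .$$

For $i\in N_t$ we have $\theta_t\ge\alpha_{ti}v_i\ge\alpha_{ti}(b_i-y_i)$. If $\lambda_i>0$, then $w_{ti}>0$ by (1d), and both inequalities are equalities by (1e) and (1c). Thus

$$y_i\ge d_i(s),\quad\text{with equality if }\lambda_i>0.\tag{10}$$

By (1d), $U_t\le\sum_iw_{ti}\le1$. If $s_t>0$, then $\sum_iw_{ti}=1$ and every site attacked by type $t$ has $v_i>0$, so $U_t=1$. This is condition (ii) of Lemma 4. Also $\lambda\ne0$. Otherwise $s=0$, and by (10) the three root sites of a copy would receive at least $15/12$ units of a single resource.

For a copy $c$ and a level $\tau\ge0$, let $S^\tau$ be its set of sites with $\lambda_i>\tau$, and let $z^\tau$ be its set of resources with $\xi_j>\tau$. By (1a), $S^\tau\subseteq S_c(z^\tau)$. By (1a)–(1b), the resources in $z^\tau$ are spent entirely on sites of $S^\tau$ that they serve. Together with (10), this gives

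$$\sum_{i\in S^\tau}d_i(s)=\sum_{i\in S^\tau}y_i=|z^\tau|.\tag{11}$$

We claim that $s\in[0,4]^3$. Suppose that $s_t>4$, and let $\bar s\le s$ have $t$th coordinate 4 and other coordinates 0. Since $\lambda\neq0$, some copy has $z^0\ne0$. For that copy, (11), (9) and Lemma 3(a) give the contradiction

$$|z^0|\le\sum_{i\in S^0}d_i(\bar s)\le\sum_{i\in S_c(z^0)}d_i(\bar s)<|z^0|.$$

For every $c$ and $z$, (10) gives $\sum_{S_c(z)}d_i(s)\le\sum_{S_c(z)}y_i\le|z|$. So $(s,\kappa)$ is feasible by (9). As the requirements are positive, (11) then shows that $\Phi_c(s,\kappa,z^\tau)=0$ for every copy and every level.

**(a): Recovering the colors.** By Lemma 3(b), every nonempty $z^\tau$ contains the root. So $\xi_{(c,0)}$ is the largest resource multiplier of copy $c$. Put $B_c\equiv\xi_{(c,0)}/4$. Then $B>0$, condition (i) holds, and $\lambda_i\le4B_c$ throughout copy $c$.

Root sites have $y_i>0$, and hence $\lambda_i=4B_c$. They contribute exactly $\sum_cr^c_tB_c$ to $U_t$. Any other target of type $t$ in copy $c$ contributes between 0 and $12\eta_ir_tB_c$. Here $r_t\le2$, and $12\eta_i$ is $\sigma_{gt}$ or $\delta Q_{gh}$. So (8) gives condition (iii), and Lemma 4 completes part (a).

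**(b): The game.** The sites are the triples $(c,g,t)$ with $0\le g\le G$ and $c,t\in\{1,2,3\}$. In this part $t$ indexes resources: resource $t$ serves the sites with last coordinate $t$. The types are the following.

- For each $(c,g)$, one type of *weight* $A_{cg}$ targets the three sites $(c,g,\cdot)$.
- For each $c$ and each $Q_{gh}>0$, one type of weight $Q_{gh}$ targets the six sites $(c,g,\cdot)$ and $(c,h,\cdot)$.

The probability of a type is its weight divided by the total weight $\Pi$.

For $i=(c,g,t)$, let $\omega_i=r_t\sigma_{gt}$ if $g\ge1$, and $\omega_i=r^c_t$ if $g=0$. Every type that targets $i$ values it at $1/\omega_i$. Put $\beta_i=1/(r_t\sigma_{gt})$ and $b_i=J\omega_i$, where $J=1+\max_i1/\omega_i$. The valuations again differ only at $(1,0,1)$ and $(2,0,2)$. There the ratio of the defender's value to the attacker's is $(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$.

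**(b): Equilibrium conditions.** Extend an equilibrium to a solution of (1) with $v=v(x)$. Put $\bar y_i\equiv y_i/\omega_i$ and $s_t\equiv\Pi r_t\xi_t$. Since $y_i\le1<b_i$, we have $\lambda=\Lambda(w)$, and an attack on $i$ yields $J-\bar y_i>0$. So every type attacks with probability one, and attacks only those of its targets that minimize $\bar y_i$.

Let $\bar w_i$ be the sum, over the types, of weight times probability of attacking $i$. For $i=(c,g,t)$, condition (1a) gives

$$\bar w_i\le\sigma_{gt}s_t,\quad\text{with equality if }y_i>0.\tag{12}$$

If $s_t>0$, resource $t$ is spent entirely on sites that it serves.

Now let $S_c(z)\equiv\{(c,g,t)\mid z_g=1\}$. The types whose targets all lie in $S_c(z)$ have total weight $\sum_gA_{cg}z_g+\sum_{h<g}Q_{gh}z_gz_h$. This is at most $\sum_{S_c(z)}\bar w_i$. Hence (7) and (12) give $\Phi_c(s,1,z)\le0$ for all $c$ and $z$.

Put $Y_{cg}\equiv\min_t\bar y_{(c,g,t)}$. For a copy $c$ and a level $\tau\ge0$, let $S^\tau$ be its set of sites with $\bar y_i>\tau$, and let $z^\tau$ indicate the $g$ with $Y_{cg}>\tau$. Then $S_c(z^\tau)\subseteq S^\tau$. A type that attacks a site of $S^\tau$ has all its targets in $S^\tau$. Its targets form complete triples, so they lie in $S_c(z^\tau)$. By (12),

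$$\sum_{S^\tau}\sigma_{gt}s_t=\sum_{S^\tau}\bar w_i\le\Phi_c(s,1,z^\tau)+\sum_{S_c(z^\tau)}\sigma_{gt}s_t .$$

It follows that $\Phi_c(s,1,z^\tau)=0$, and that $s_t=0$ for every site $(c,g,t)\in S^\tau\setminus S_c(z^\tau)$. Taking $\tau=Y_{cg}$ shows that

$$\bar y_{(c,g,t)}=Y_{cg}\quad\text{whenever }s_t>0.\tag{13}$$

**(b): Recovering the colors.** Evaluating $\Phi_c$ at the root alone gives $\Delta(s)\le0$, so some $s_t>0$. That resource is fully used, so some $Y_{cg}>0$ by (13). Thus $z^0\ne0$ in some copy, and Lemma 3(a) gives $s\in[0,4]^3$. Therefore $(s,1)$ is feasible.

Put

$$B_c\equiv Y_{c0},\qquad U_t\equiv\sum_{c,g}\omega_{(c,g,t)}Y_{cg}.$$

By Lemma 3(b), every nonzero $z^\tau$ contains the root. So $Y_{cg}\le B_c$, $B>0$, and condition (i) holds. Next, $U_t\le\sum_{c,g}y_{(c,g,t)}\le1$, with equalities when $s_t>0$ by (13). This is condition (ii). Finally, the terms with $g=0$ sum to $\sum_cr^c_tB_c$, and (8) bounds the others by $\varepsilon B/5$. So (iii) holds, and Lemma 4 applies. □

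The results extend to indivisible resources. In a *guard game*, each guard has a list of sites and is posted at no more than one of them. A site has exposure 0 if it is guarded and 1 otherwise. Type $t$ attacks at most $W_t$ of its targets, payoffs are as in Section 2, and all players may randomize. This is the Bayesian security game with heterogeneous resources and singleton schedules. For $W_t=1$, the target sets and the option not to attack can be expressed, as usual, by very low payoffs and a dummy site.

**Corollary 1** *An exact equilibrium of a guard game with at most two types can be computed in polynomial time. Even when all $W_t=1$, the problem is PPAD-complete for three types and an unrestricted number of guards. The same holds for three guards with disjoint lists and an unrestricted number of types.*

*Proof* Consider the allocation game with $b_i=C_j=1$ and with $a_{ij}\in\{0,1\}$ given by the lists. Without changing $v(x)$, any allocation can be reduced to a fractional matching of guards to listed sites. Such a matching decomposes into matchings in polynomial time. Conversely, a mixed posting gives an allocation with the same expected exposures, after redundant guards are removed. Attack probabilities decompose similarly. So equilibria of the two games can be converted into each other, and Theorem 1 and Proposition 3 apply.

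It remains to obtain $b_i=1$ in the hard games. In (a), take $b_i=1$ and $e_{ti}=\alpha_{ti}(1-d_i(0))>0$, keeping the functions $d_i$. The derivations of (10) and of condition (ii) remain valid, and the rest of the proof is unchanged. In (b), take $b_i=1$ and expense $1/\omega_i-J$. The attackers' utilities are unchanged, and the defender's utility changes by a term independent of $x$. □

## 7 Concluding remarks and future research

For exact equilibria with an unrestricted number of resources, Theorems 1 and 2 settle the complexity for every fixed number of attacker types. (Hardness for $k>3$ follows by splitting a type into identical ones.)

The number of nonzero-sum sites in Theorem 2 is also the smallest possible, unless all of PPAD is solvable in polynomial time. Restricting the defender to $y(x)\le b$ makes the game bilinear. The rank of $u_X+\sum_t\pi_tu_t$ is then at most the number of sites where valuations differ, when $e=0$. Bilinear games of rank one are solvable in polynomial time (Garg et al. 2011).

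The hard instances use numbers of polynomial bit length but of very different magnitudes. They have rank two, so they admit the approximation schemes of Garg et al. (2011). Theorem 2 therefore does not preclude good approximate allocations. It does rule out, under the same complexity assumption, an efficient exact reduction to LPs of the kind available in the zero-sum case.

Two questions are not resolved here. One is the case of one or two resources with an unrestricted number of types. The other is whether the problem with three types remains hard when the data are written in unary.

## Appendix A: Proof of Proposition 1

*Proof* (a) and (b): Conditions (1a)–(1d) are the optimality conditions of

$$\min\Big\{\sum_i\Lambda_i(w)v_i\ \Big|\ x\in\mathcal X,\ v\ge0,\ v\ge b-y(x)\Big\},$$

which is the defender's best response problem. Conditions (1e)–(1g) are the optimality conditions of the types' LPs against the exposure vector $v$. If $W_t=1$, the bounds $w_{ti}\le1$ are redundant. LP duality now gives (b).

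For (a), note that $v\ge v(x)$. If $v_i>v_i(x)$, then (1c)–(1d) give $\Lambda_i=\lambda_i=0$, so no type attacks $i$. Lowering the exposure of unattacked sites keeps $w$ optimal. Hence $w$ is a best response to $x$.

(c): Given a $\zeta$-solution, select in each pair an expression whose value is at most $\zeta$. Consider the LP that minimizes $\zeta'\ge0$, subject to all expressions being at least $-\zeta'$ and the selected ones being at most $\zeta'$. Its optimal value is at most $\zeta$. This value is rational, and its bit length is bounded by a polynomial $p$ in the size of the game, independently of the selection. With $\zeta=2^{-p-1}$, the value must be zero, and an optimal solution solves (1). □

## Appendix B: Proof of Lemma 1

*Proof* Let $\Psi(u)\equiv\min\{p^2/(2\gamma)+p'\mid p,p'\ge0,\ p+p'\ge u\}$. This function is convex and nondecreasing, with derivative $\min\{1,u_+/\gamma\}$. Consider

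$$\min\Big\{\sum_{t,i}\rho_{ti}\Psi(\alpha_{ti}v_i-e_{ti}-\theta_t)\ \Big|\ x\in\mathcal X,\ v\ge0,\ v\ge b-y(x)\Big\}.$$

With the auxiliary variables $p,p'$, this is a convex quadratic program that is bounded below. It has an optimal solution, which for rational data can be found exactly in polynomial time (Kozlov et al. 1980). We may take $v=v(x)$. Define $w$ by (2). The gradient of the objective with respect to $v$ is $\Lambda(w)$. So first-order optimality says that $x$ is a best response to $w$.

Now take stable pairs for $\theta$ and $\theta'$. Adding the two best response inequalities gives

$$\sum_i(\Lambda_i-\Lambda_i')(v_i-v_i')\le0.$$

The derivative of $\Psi$ is nondecreasing and Lipschitz with constant $1/\gamma$. Therefore

$$\gamma(w_{ti}-w_{ti}')^2\le(w_{ti}-w_{ti}')\big[\alpha_{ti}(v_i-v_i')-(\theta_t-\theta_t')\big].$$

Multiplying by $\rho_{ti}$ and summing, we obtain

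$$\gamma\sum_{t,i}\rho_{ti}(w_{ti}-w_{ti}')^2\le(\max\rho_{ti})\,\|w-w'\|_1\,\|\theta-\theta'\|_\infty .$$

The left-hand side is at least $\gamma(\min\rho_{ti})\|w-w'\|_1^2/(nk)$. This proves the Lipschitz bound, and taking $\theta=\theta'$ proves uniqueness. □

## Appendix C: Proof of Lemma 2

*Proof* Fix a sample $l$ and a coordinate $t\in\{1,2\}$, and put $u=Ps_t+l/3$. Let $\iota_{D-1},\dots,\iota_0$ be the binary digits of $p^l_t$. Then $\iota_\nu=1$ if and only if

$$u\ge T_\nu\equiv2^\nu+\sum_{j>\nu}2^j\iota_j .$$

For $\nu=D-1,\dots,0$, in this order, create gates $\nu^+$ and $\nu^-$ with scores

$$f_{\nu^+}=12\Big(u-2^\nu-\sum_{j>\nu}2^j(1-z_{j^-})\Big)-1,\qquad f_{\nu^-}=12\Big(2^\nu+\sum_{j>\nu}2^jz_{j^+}-u\Big)-1 .$$

All coefficients are integers, and those of the $z$'s are nonnegative.

Let $z$ be consistent at $s$. We claim that

$$z_{\nu^+}\le\iota_\nu\quad\text{and}\quad z_{\nu^-}\le1-\iota_\nu\qquad\text{for all }\nu.\tag{14}$$

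If (14) holds for the higher digits, then

$$f_{\nu^+}\le12(u-T_\nu)-1,\qquad f_{\nu^-}\le12(T_\nu-u)-1.\tag{15}$$

So $z_{\nu^+}=1$ implies $u>T_\nu$, and $z_{\nu^-}=1$ implies $u<T_\nu$. This proves (14) by induction.

Suppose further that $u$ is at distance at least $1/6$ from every integer. Then equality holds in (14), again by induction. Indeed, equality for the higher digits gives equality in (15). The gate corresponding to the true digit then has score at least 1, and so has value 1.

For each $t$, at most one of the three values of $l$ puts $u$ at distance less than $1/6$ from an integer. Hence at least one sample has equality in (14) for both coordinates.

By De Morgan's laws, the indicator of $\chi(p)=c$ is computed by an AND/OR circuit of polynomial size whose inputs are the digits of $p$ and their negations. Attach such a circuit to the digit gates of each sample. Use the score $2z_h+2z_{h'}-3$ for AND and $2z_h+2z_{h'}-1$ for OR. Consistency forces these gates to compute their Boolean functions. Let $o_c$ be the OR of the three outputs for color $c$.

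The circuits are monotone, so (14) shows that $z_{o_c}=1$ only if some sample has color $c$. The sample for which equality holds in (14) sets the output gate of its own color to 1. □

## Appendix D: Proof of Lemma 3

*Proof* (a): By (7), $\Phi_c$ is nonincreasing in $s$ and nondecreasing in $\kappa$. So we may assume that $\kappa=1$ and that $s$ has one coordinate 4 and two coordinates 0. Then $\Delta(s)=-1$ and $F_g\le f_g-R\le-1$. For $z\ne0$, (6) gives $\Phi_c\le-\delta^G+\delta^{G+1}<0$.

(b): Evaluating $\Phi_c$ at the root alone gives $\Delta(s)\le0$. Suppose that $\Phi_c(s,\kappa,z)=0$ and $z\ne0$. If $z_0=0$, then again $F_g\le f_g-R\le-1$, and $\Phi_c<0$. So $z_0=1$. Now $F_g\le f_g\le R$, whence $0=\Phi_c\le\Delta(s)+2\delta R$. Thus

$$-2\delta R\le\Delta(s)\le0.$$

It follows that, for every 0–1 vector whose root coordinate is 1,

$$|F_g-f_g|\le R|\Delta(s)|+2R(1-\kappa)\le2\delta R^2+8\delta R .$$

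Let $\Phi$ denote (6) without its last term, and suppress $(s,\kappa)$. Keep the root at 1 and change coordinate $g\ge1$ from 0 to 1. This changes each of $\Phi$ and $\Phi_c$ by $\delta^g(F_g+\vartheta)$, where $\vartheta\in[0,\delta R]$ accounts for the later gates and, in $\Phi_c$, for the last term. Since $2\delta R^2+9\delta R<1$, the change lies strictly between $\delta^g(f_g-1)$ and $\delta^g(f_g+1)$. Therefore every maximizer of $\Phi$ or of $\Phi_c$, among vectors with root coordinate 1, is consistent at $s$.

By feasibility, $z$ is such a maximizer of $\Phi_c$. Let $z'$ be such a maximizer of $\Phi$. By Lemma 2, $z'_{o_{c'}}=1$ for some color $c'$. Hence

$$\Phi(z')+\delta^{G+1}=\Phi_{c'}(z')\le0=\Phi(z)+\delta^{G+1}z_{o_c}\le\Phi(z')+\delta^{G+1}z_{o_c}.$$

So $z_{o_c}=1$, and Lemma 2 applied to $z$ gives $c\in\chi[s]$. □

## References

Adsul, B., Garg, J., Mehta, R., & Sohoni, M. (2011). Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. In *Proceedings of STOC 2011*.

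Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., & Zhang, B. H. (2026). Normal-form correlation in Markov games. arXiv:2610.03621.

Chen, X., & Deng, X. (2009). On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, *410*(44), 4448–4456.

Chen, X., Deng, X., & Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, *56*(3).

Clanin, J., & Bhattacharya, S. (2022). Additive security games: structure and optimization. arXiv:2208.02298.

Conitzer, V. (2026). Open problem: computing Bayes-Nash equilibrium in simple security games. arXiv:2610.08796.

Daskalakis, C., Goldberg, P. W., & Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, *39*(1), 195–259.

Etessami, K., & Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, *39*(6), 2531–2597.

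Garg, J., Jiang, A. X., & Mehta, R. (2011). Bilinear games: polynomial time algorithms for rank based subclasses. arXiv:1109.6182.

Golany, B., Goldberg, N., & Rothblum, U. G. (2012). Allocating multiple defensive resources in a zero-sum game setting. *Annals of Operations Research*. doi:10.1007/s10479-012-1196-0.

Golany, B., Goldberg, N., & Rothblum, U. G. (2017). A two-resource allocation algorithm with an application to large-scale zero-sum defensive games. *Computers & Operations Research*, *78*, 218–229.

Goldschlager, L. M., Shaw, R. A., & Staples, J. (1982). The maximum flow problem is log space complete for P. *Theoretical Computer Science*, *21*(1), 105–111.

Korzhyk, D., Conitzer, V., & Parr, R. (2011a). Security games with multiple attacker resources. In *Proceedings of IJCAI 2011* (pp. 273–279).

Korzhyk, D., Yin, Z., Kiekintveld, C., Conitzer, V., & Tambe, M. (2011b). Stackelberg vs. Nash in security games: an extended investigation of interchangeability, equivalence, and uniqueness. *Journal of Artificial Intelligence Research*, *41*, 297–327.

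Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, *20*(5), 223–228.

Li, Y., Conitzer, V., & Korzhyk, D. (2016). Catcher-evader games. In *Proceedings of IJCAI 2016*. arXiv:1602.01896.

Mehta, R. (2018). Constant rank two-player games are PPAD-hard. *SIAM Journal on Computing*, *47*(5), 1858–1887.

Rhys, J. M. W. (1970). A selection problem of shared fixed costs and network flows. *Management Science*, *17*(3), 200–207.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, *26*(2), 305–321.

Wang, S., & Shroff, N. (2017). Security game with non-additive utilities and multiple attacker resources. arXiv:1701.08644.

Xu, H. (2016). The mysteries of security games: equilibrium computation becomes combinatorial algorithm design. In *Proceedings of EC 2016*. arXiv:1603.02377.
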